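\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Limits of the Estimated Type S Error Rate\\ under Informed Treatment Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayesian outcome model can report the probability that its treatment recommendation is wrong. Sundin et al.\ (2019) proposed this estimated Type S error rate as a measure of reliability. We determine how much it can certify when the training treatments were assigned by someone who knows the true responses. We assume a correct prior with independent treatment arms, no unmeasured confounding, and propensities in $[\eta,1-\eta]$, and we average error rates over the growing sample. As $\varepsilon\to0$, the largest true error rate compatible with an estimate of $\varepsilon$ is asymptotic to $(\log2-h(\eta))/(\eta\log(1/\varepsilon))$, where $h$ is the binary entropy. If assignment uses only the knowledge of which treatment is better, the worst ratio of true to estimated error is instead finite, and lies between $R^R$ and $R^{11R}$ for $R=(1-\eta)/\eta$. These extremes are taken over all priors and covariate sequences. The order $1/\log(1/\varepsilon)$ is already attained by Gaussian linear regression with i.i.d.\ covariates, even if counterfactuals are elicited for a tenth of the units. At a single sample size, such a model can have an arbitrarily small estimate while its true error stays bounded away from zero.
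\end{abstract}

\section{Introduction}
A system that recommends treatments should be able to say how often it is wrong. \citet{sundin} answer this need with the \emph{estimated Type S error rate}: the posterior predictive probability that the rejected treatment would have given the better outcome. They find in simulations that a low estimate goes with a low actual error, and they choose counterfactual queries so as to reduce the estimate. They do not prove a relation between the two quantities. We ask for the strongest relation that could be proved.

If the prior is correct and the assignment policy is unrelated to the true responses, the estimate is unbiased, however imbalanced the data are. But imbalance often arises because clinicians know something about the responses. Indeed, \citet{sundin} describe one of their simulations as favouring the better treatment. We call assignment \emph{informed} when the propensity function may depend on the true response functions. Informed assignment is compatible with the usual causal assumptions: for each fixed truth, treatment depends only on recorded covariates, and both treatments have positive probability.

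We show that the answer depends on what the clinician uses. Suppose that the model treats the two arms as independent, and that the clinician's preference is only 51:49. If the preference is for the better treatment, the average true error is at most $1.6$ times the average estimate, for every correct prior. If the preference is for treating when the benefit exceeds a positive threshold, no bound by any power of the estimate holds.

Our technical contributions are as follows. All assume a correct prior with independent arms, no unmeasured confounding, and overlap $\eta$. Error rates are averaged over sample sizes unless we say otherwise.
\begin{enumerate}
\item We find the worst true error given an estimate $\varepsilon$, with its exact leading constant as $\varepsilon\to0$ (Theorem 1). It has order $1/\log(1/\varepsilon)$.
\item For assignment based only on which treatment is better, we show that the worst ratio of true to estimated error is $R^{\Theta(R)}$, uniformly in the odds $R=(1-\eta)/\eta$ (Theorem 2).
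\item The extremal examples for these two results have non-Gaussian priors and deterministic covariates. We therefore also give examples in Bayesian linear regression with i.i.d.\ covariates (Theorem 3). They show that the logarithmic order persists, that eliciting counterfactuals for a tenth of the units does not remove it, and that at a single sample size a vanishing estimate need not imply a vanishing error.
\end{enumerate}

\section{Related Work}
Type S errors were introduced by \citet{gt}. The estimate studied here is that of \citet{sundin}, and it remains in use as an acquisition score \citep{gao}. \citet{dawid} showed that a Bayesian whose whole model is correct is calibrated along a sequence of forecasts. Failures caused by a wrong prior or likelihood are discussed by \citet{gy} and \citet{gl}. In our setting the prior and the likelihood of the outcomes are both correct.

The closest earlier work concerns Bayesian ignorability. Dropping the assignment mechanism from the likelihood is justified when its parameters are a priori independent of the outcome parameters \citep{rubin}. \citet{rr} showed that, with rich covariates, methods that ignore the propensity can fail to estimate a population mean. \citet{hahn} and \citet{linero} analyse the resulting bias in regularized and nonparametric models, and \citet{ray} give propensity-dependent priors as a remedy. Thus the possibility of bias is known. Our device of a covariate with too many values to be learned comes from \citet{rr}. These works concern average effects or regression coefficients. To our knowledge, no earlier work gives a prior-free bound on the true individual sign error in terms of its estimate, or a lower bound that matches one.

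Our upper bounds use the change-of-measure method of adaptive data analysis \citep{rz,xr}, together with test martingales built from $p$-values \citep{ssvv}. Averaging over sample sizes is standard in information-theoretic analyses of Bayesian prediction \citep{barron}. The additional difficulty here is that a sign error involves both potential outcomes, so the factual data need not reveal it. Our examples draw on the concentration of a posterior on the best-fitting hypothesis \citep{berk} and on the instability of regression near the interpolation threshold \citep{belkin}.

\section{Problem Formulation}
\subsection{Setup}
The unknown responses are described by $\theta=(\theta_0,\theta_1)$. Units $k=1,\dots,n$ have covariates $X_1,\dots,X_n$, with any joint law that is independent of $\theta$. Given $\theta$ and the covariates, the real potential outcomes $Y_k[a]$ are independent, and the law of $Y_k[a]$ is determined by $(a,X_k,\theta_a)$. Outcomes are integrable, and higher is better. The treatment effect is $\tau(x)=\E[Y[1]-Y[0]\mid X=x,\theta]$. All spaces are standard Borel.

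Unit $k$ receives a treatment $A_k\in\{0,1\}$ from a clinician. Before that, the learner holds data $D_k$, consisting of $X_1,\dots,X_k$ and the pairs $(A_j,Y_j[A_j])$ for $j<k$. We also allow \emph{counterfactual elicitation}: $D_k$ may contain outcomes $Y_j[1-A_j]$, $j<k$, selected by a rule that sees only the data collected so far.

The learner conditions its prior on the observed outcomes and does not model the assignment. This gives predictive laws $\hat p_k^a$ for $Y_k[a]$. It recommends the treatment $\hat a_k$ with the larger predictive mean, with ties broken in a fixed way.

\subsection{Assumptions for Causal Inference}
Fix $\eta\in(0,1/2)$.

\medskip\noindent\textbf{Assumption 1. (Prior).} The parameter $\theta$ is drawn from the learner's prior, under which $\theta_0$ and $\theta_1$ are independent. The learner uses the true outcome likelihood.

\medskip\noindent\textbf{Assumption 2. (No unmeasured confounding).} Given $\theta$, the covariates and all potential outcomes, the $A_k$ are independent, with $\Pp(A_k=1\mid\cdot)=e_\theta(X_k)$.

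\medskip\noindent\textbf{Assumption 3. (Overlap).} $\eta\le e_\theta(x)\le1-\eta$ for all $\theta$ and $x$.

\medskip\noindent\textit{Comment.} Independence of the arms corresponds to fitting a separate model to each treatment, as in the Gaussian process experiments of \citet{sundin}. We call any specification of the setup that satisfies Assumptions 1--3 an \emph{instance}.

\section{Methods}
\paragraph{Preliminaries.} Logarithms are natural, $h$ is the binary entropy, and $\kl(u\|v)$ is the Kullback--Leibler divergence between Bernoulli laws. Put
\[
\Delta=1-2\eta,\qquad R=\frac{1-\eta}{\eta},\qquad C_\eta=\log2-h(\eta),\qquad \av{W_k}=\frac1n\sum_{k=1}^n\E W_k .
\]

\noindent\textbf{Definition.} A Type S error at unit $k$ is the event $E_k=\{Y_k[\hat a_k]<Y_k[1-\hat a_k]\}$. Its estimate is
\[
\hat\gamma_k=(\hat p_k^0\otimes\hat p_k^1)\{(y_0,y_1):y_{\hat a_k}<y_{1-\hat a_k}\}.
\]
The true and estimated error rates are $\gamma=\av{\I(E_k)}$ and $\hat\gamma=\av{\hat\gamma_k}$.

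\medskip\noindent\textit{Comment.} The quantity $\hat\gamma_k$ is the estimate in Section 4.2 of \citet{sundin}. If $e_\theta$ does not depend on $\theta$, then $\Pp(E_k\mid D_k)=\hat\gamma_k$, so $\gamma=\hat\gamma$. One may prefer to count errors in the sign of $\tau(X_k)$. With symmetric noise that rate is at most $2\gamma$, and without noise it equals $\gamma$.

\subsection{The Worst Error Compatible with a Small Estimate}
We first allow any informed assignment.

\textit{Sketch of proof:} We compare the clinician with a reference policy that sees only the learner's data. Under that policy the predictions are calibrated. Relative to a fair coin, each assignment carries at most $C_\eta$ nats. A confident error makes the two potential outcomes together surprising by about $\log(1/\varepsilon)$ nats, and each of them is observed with probability at least $\eta$. This limits the frequency of such errors. For the lower bound, we build a prior that converts all $C_\eta$ nats into evidence for a false hypothesis.

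\medskip\noindent\textbf{Lemma 1.} Consider any instance. Let $\hat e_k\in[\eta,1-\eta]$ be a function of $D_k$, and put $I=\av{\kl(e_\theta(X_k)\|\hat e_k)}$. For all $\lambda>0$ and $t\in(0,1)$,
\begin{align}
\gamma&\le\frac{I}{\eta\lambda}+\frac t\eta+\frac{e^\lambda}{t^2}\hat\gamma,\label{eq:first}\\
\gamma&\le\frac{2I}{\eta\lambda}+R^2e^{2\lambda}\hat\gamma.\label{eq:second}
\end{align}

\noindent\textbf{Theorem 1.} Let $\Gamma_\eta(\varepsilon)$ be the supremum of $\gamma$ over all instances with $\hat\gamma\le\varepsilon$. Then
\[
\lim_{\varepsilon\to0}\Gamma_\eta(\varepsilon)\log\frac1\varepsilon=\frac{C_\eta}{\eta}.
\]
The lower bound holds without elicitation, and with the threshold policy that sets $e_\theta(x)=1-\eta$ if $\tau(x)>3/2$ and $e_\theta(x)=\eta$ otherwise.

\medskip\noindent\textit{Comment.} A vanishing average estimate therefore does imply a vanishing average error, uniformly over priors and covariate spaces. But to certify an error rate $\delta$, the estimate must be exponentially small in $1/\delta$.

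\subsection{Assignment Based on Which Treatment Is Better}
\noindent\textbf{Assumption 4. (Sign-based assignment).} For all $\theta$ and $x$ there is a treatment $a^*=a^*(\theta,x)$ with $\Pp(Y[a^*]>Y[1-a^*]\mid\theta,x)\ge1/2$. Moreover, $e_\theta(x)=\pi(x,a^*(\theta,x))$ for a function $\pi$ that does not depend on $\theta$.

\medskip
With non-degenerate Gaussian noise, the treatment with the larger mean can serve as $a^*$.

\textit{Sketch of proof:} The reference policy can now imitate the clinician by using $\hat a_k$ in place of $a^*$. The two policies differ only when the learner is wrong. Hence $I$ is at most a multiple of $\gamma$, and can be absorbed into the left side of \eqref{eq:second}.

\medskip\noindent\textbf{Theorem 2.} Let $K_\eta$ be the least constant such that $\gamma\le K_\eta\hat\gamma$ in every instance that satisfies Assumption 4. For every $\eta\in(0,1/2)$,
\[
R^R\le K_\eta\le R^{8R+3}\le R^{11R}.
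\]
If only i.i.d.\ covariates are allowed, the least constant is still at least $e^{R-1}$. Both lower bounds hold without elicitation, for the policy that gives the better treatment with probability $1-\eta$.

\medskip\noindent\textit{Comment.} For $\eta=0.49$ the upper bound $R^{8R+3}$ is below $1.6$. For $\eta=0.1$ the lower bound is $9^9$. The guarantee is thus useful for a weak preference, and necessarily poor for a strong one.

\subsection{Bayesian Linear Regression and Counterfactual Elicitation}
Call an instance \emph{linear} if its covariates are i.i.d.\ and $Y_k[a]=w^\top\phi(X_k,a)$, where $\phi$ is a finite vector of basis functions, $\phi(\cdot,0)=0$, and $w$ has a standard Gaussian prior.

\medskip\noindent\textbf{Theorem 3.} Let $\eta\in(0,1/2)$, $\varepsilon\in(0,1/e]$ and $c=1/2000$. Each of the following holds in some linear instance.
\begin{enumerate}
\item[(a)] Without elicitation, $\hat\gamma\le\varepsilon$ and $\gamma\ge c\min\{1,\Delta^2/(\eta\log(1/\varepsilon))\}$.
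\item[(b)] For every elicitation rule that makes at most $k/10$ queries before the $k$th recommendation, for each $k$, we have $\hat\gamma\le\varepsilon$ and $\gamma\ge c\Delta^2/\log(1/\varepsilon)$.
\item[(c)] Without elicitation, the last unit $k$ has $\E\hat\gamma_k\le\varepsilon$ and $\Pp(E_k)\ge c\min\{1,\Delta^2/\eta\}$.
\end{enumerate}
Parts (a) and (c) also hold when the outcomes have correctly modelled Gaussian noise of sufficiently small positive variance.

\medskip\noindent\textit{Comment.} For fixed $\eta$, parts (a) and (b) match the order in Theorem 1. Part (b) covers every acquisition criterion, including the decision-making aware ones. Part (c) shows that the averaging in Theorem 1 cannot be dropped, even in this model family.

Proofs are in the appendix.

\section{Constructions}
\subsection{Two Hypotheses about a Block of Units}\label{sec:block}
Each of $m$ units has a bit $Z$, which is revealed exactly when the unit is treated. A unit is treated with probability $\eta$ if $Z=1$, and with probability $1-\eta$ if $Z=0$. Fix $p,p'\in(0,1/2]$ with $p$ rational, and let $pm$ be an integer. Consider two hypotheses:
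\begin{itemize}
\item[$H$:] exactly $pm$ bits equal one, in uniformly random positions;
\item[$H'$:] the bits are independent Bernoulli$(p')$ variables.
\end{itemize}
Under $H$, ones are scarce among the treated. The learner counts this against $H$ twice, because $H$ must also explain why the missing ones all fell among the untreated. This second contribution is what makes the constant in Theorem 1 exact.

\medskip\noindent\textbf{Lemma 2.} Let $\bar e=\eta p+(1-\eta)(1-p)$, and let $L_m$ be the learner's log-likelihood ratio of $H'$ to $H$ after the block. Under $H$, as $m\to\infty$,
\[
L_m/m\ \longrightarrow\ \Psi(p,p'):=h(\bar e)-h(\eta)-\bar e\,\kl(\eta p/\bar e\,\|\,p')\quad\text{in probability.}
\]

\subsection{Two Linear Models}\label{sec:linear}
The covariate contains a group $G\in\{1,2,3\}$, with probabilities $\frac{1-q}2,\frac{1-q}2,q$, and a label $J$ that is uniform on $\{1,\dots,M\}$. In Model II it also contains an index $U$, uniform on $\{1,\dots,m\}$, and a vector $V\sim N(0,I_d)$, where $m\le d$. These components are independent.

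The coefficients $\omega,\xi_1,\dots,\xi_M\sim N(0,1)$ and $\beta$ are independent. In Model I, $\beta\sim N(0,s^2)$ is a scalar. In Model II, $\beta\sim N(0,I_d/d)$. Rescaling the basis functions makes all weights standard Gaussian. The control outcome is zero. The treated outcome and the propensity are as follows.
\[
\begin{array}{c|c|c|c}
G&Y[1]\text{ in Model I}&Y[1]\text{ in Model II}&e_\theta\\\hline
1&T\omega&T\omega&1/2\\
2&T\omega+\beta+\xi_J&T\omega+\kappa\beta_U+\xi_J&(1+\Delta\operatorname{sign}\xi_J)/2\\
3&L\beta+\xi_J&V^\top\beta&\eta
\end{array}
\]
The constants are chosen in the appendix. For large $T$, decisions in groups 1 and 2 are easy. In group 2, however, units that benefit more are treated more often. This biases the posterior of $\beta$, and group 3 bears the consequences.

In Model I, observations from group 3 steadily push back against the bias. In Model II, we stop just before they determine $\beta$. At that point the posterior variance is already small, but the bias is still of constant size.

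\section{Discussion and Conclusions}
Under Assumptions 1--3, a small average estimate certifies a small average Type S error, at a logarithmic rate that cannot be improved. A constant-factor guarantee becomes available when the clinician uses only which treatment is better. These are worst-case statements. Our priors are built for the purpose, and we make no claim that a fixed smooth kernel in low dimension behaves this badly. A learner that correctly modelled the dependence of $e_\theta$ on $\theta$ would be calibrated.

Independence of the arms matters. Take $Y[a]=\xi_J+a\beta$, with $\beta\sim N(0,s^2)$ and the propensity of group 2 above. While labels do not repeat, the posterior of the effect $\beta$ concentrates at $\beta+\Delta\sqrt{2/\pi}$. For small $s$, the estimate then tends to zero while the error is close to $1/2$. This is the bias described by \citet{rr} and \citet{hahn}. Theorem 1 shows that separate models for the two arms exclude such a complete failure on average.

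Two questions remain open. One is the exact constant in Theorem 1 when the covariates must be i.i.d. The other is whether Gaussian priors allow a better dependence on $R$ in Theorem 2.

\begin{thebibliography}{99}\small
\bibitem[Barron(1998)]{barron} A. R. Barron. Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. In \emph{Bayesian Statistics 6}, 1998.
\bibitem[Belkin et al.(2019)]{belkin} M. Belkin, D. Hsu, S. Ma, and S. Mandal. Reconciling modern machine-learning practice and the classical bias--variance trade-off. \emph{PNAS}, 116, 2019.
\bibitem[Berk(1966)]{berk} R. H. Berk. Limiting behavior of posterior distributions when the model is incorrect. \emph{Ann. Math. Statist.}, 37, 1966.
\bibitem[Davidson and Szarek(2001)]{ds} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
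\bibitem[Dawid(1982)]{dawid} A. P. Dawid. The well-calibrated Bayesian. \emph{JASA}, 77, 1982.
\bibitem[Gao et al.(2026)]{gao} E. Gao, L. Zhang, J. Fawkes, A. Zuo, W. Liu, H. Li, M. Gong, and D. Sejdinovic. Observationally informed adaptive causal experimental design. arXiv:2603.03785, 2026.
\bibitem[Gelman and Tuerlinckx(2000)]{gt} A. Gelman and F. Tuerlinckx. Type S error rates for classical and Bayesian single and multiple comparison procedures. \emph{Comput. Statist.}, 15, 2000.
\bibitem[Gelman and Yao(2020)]{gy} A. Gelman and Y. Yao. Holes in Bayesian statistics. arXiv:2002.06467, 2020.
\bibitem[Gr\"unwald and Langford(2007)]{gl} P. Gr\"unwald and J. Langford. Suboptimal behavior of Bayes and MDL in classification under misspecification. \emph{Machine Learning}, 66, 2007.
\bibitem[Hahn et al.(2018)]{hahn} P. R. Hahn, C. M. Carvalho, D. Puelz, and J. He. Regularization and confounding in linear regression for treatment effect estimation. \emph{Bayesian Analysis}, 13, 2018.
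\bibitem[Linero(2024)]{linero} A. R. Linero. In nonparametric and high-dimensional models, Bayesian ignorability is an informative prior. \emph{JASA}, 119, 2024.
\bibitem[Ray and van der Vaart(2020)]{ray} K. Ray and A. van der Vaart. Semiparametric Bayesian causal inference. \emph{Ann. Statist.}, 48, 2020.
\bibitem[Robins and Ritov(1997)]{rr} J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine}, 16, 1997.
\bibitem[Rubin(1976)]{rubin} D. B. Rubin. Inference and missing data. \emph{Biometrika}, 63, 1976.
\bibitem[Russo and Zou(2016)]{rz} D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. In \emph{AISTATS}, 2016.
\bibitem[Shafer et al.(2011)]{ssvv} G. Shafer, A. Shen, N. Vereshchagin, and V. Vovk. Test martingales, Bayes factors and $p$-values. \emph{Statistical Science}, 26, 2011.
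\bibitem[Sundin et al.(2019)]{sundin} I. Sundin, P. Schulam, E. Siivola, A. Vehtari, S. Saria, and S. Kaski. Active learning for decision-making from imbalanced observational data. In \emph{ICML}, 2019.
\bibitem[Xu and Raginsky(2017)]{xr} A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. In \emph{NeurIPS}, 2017.
\end{thebibliography}

\appendix
\section{Upper Bounds}
\begin{proof}[Proof of Lemma 1]
Both inequalities are linear in $(\gamma,\hat\gamma,I)$. We may therefore condition on all covariates, and on the random seed of the elicitation rule if it has one. Write $\mathbf Y[a]=(Y_k[a])_{k\le n}$ and $\mathcal W=(\theta,\mathbf Y[0],\mathbf Y[1])$. Then $D_k$ is a function of $(\mathcal W,A_{<k})$.

\textit{Change of measure.} Let $P$ be the law of $(\mathcal W,A_1,\dots,A_n)$. Let $Q$ give $\mathcal W$ the same law, but set $Q(A_k=1\mid\mathcal W,A_{<k})=\hat e_k$. By the chain rule, $\mathrm{KL}(P\|Q)=nI$.

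Under $Q$, the probability of the past treatments and queries is a function of $D_k$, so it cancels from Bayes' formula. By Assumption 1, under $Q$ and given $D_k$, the three objects $\mathbf Y[0]$, $\mathbf Y[1]$ and $A_k$ are therefore independent, and $Y_k[a]$ has law $\hat p_k^a$.

Let $g_k^a:\mathbb R\to[0,\lambda]$ be measurable functions. Suppose that one of the following holds for all $k$:
\begin{enumerate}
\item[(i)] $g_k^0$ and $g_k^1$ are determined by $D_k$;
\item[(ii)] $g_k^1=0$, and $g_k^0$ is determined by $(D_k,\mathbf Y[1])$.
\end{enumerate}
Put $\psi_k^a=\log\int e^{g_k^a}\,d\hat p_k^a\ge0$ and $S=\sum_k\big(g_k^{A_k}(Y_k[A_k])-\psi_k^{A_k}\big)$. In case (i), the $k$th term is determined by $D_{k+1}$, and its exponential has $Q$-conditional mean one given $D_k$. In case (ii), the same holds with $\mathbf Y[1]$ added to each $D_k$. Thus $\E_Qe^S=1$. The variational inequality $\E_PS\le\mathrm{KL}(P\|Q)+\log\E_Qe^S$ gives $\E_PS\le nI$.

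From now on expectations are under $P$. Since $g_k^a(Y_k[a])$ is a non-negative function of $(\mathcal W,A_{<k})$, overlap gives
\begin{equation}\label{eq:test}
\eta\,\av{g_k^0(Y_k[0])+g_k^1(Y_k[1])}\le I+\av{\psi_k^{A_k}}.
\end{equation}

\textit{Proof of \eqref{eq:first}.} Let $F(u)=\min\{\lambda,\max\{0,\log(t/u)\}\}$, with $F(0)=\lambda$. This function is non-increasing, and $\int_0^1e^{F(u)}du=1+t\lambda$. Define the tail probabilities
\[
u_k^a(y)=\begin{cases}\hat p_k^a((-\infty,y])&\text{if }a=\hat a_k,\\ \hat p_k^a([y,\infty))&\text{if }a\ne\hat a_k,\end{cases}
\]
and use case (i) with $g_k^a=F\circ u_k^a$. Under $\hat p_k^a$, the variable $u_k^a$ is stochastically at least as large as a uniform one. Hence $\psi_k^a\le t\lambda$.

On $E_k$, every pair $(y_0,y_1)$ with $y_{\hat a_k}\le Y_k[\hat a_k]$ and $y_{1-\hat a_k}\ge Y_k[1-\hat a_k]$ is also an error. So on $E_k$,
\[
u_k^0(Y_k[0])\,u_k^1(Y_k[1])\le\hat\gamma_k .
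\]
If also $\hat\gamma_k\le t^2e^{-\lambda}$, it follows that $g_k^0(Y_k[0])+g_k^1(Y_k[1])\ge\lambda$. By \eqref{eq:test} and Markov's inequality,
\[
\eta\lambda\,(\gamma-e^\lambda t^{-2}\hat\gamma)\le I+t\lambda .
\]
This is \eqref{eq:first}.

\textit{Proof of \eqref{eq:second}.} Put $\rho=Re^\lambda$. For one arm $a$, take $g_k^a=\lambda f_k$ with $0\le f_k\le1$, and take $g_k^{1-a}=0$. By convexity, $\psi_k^a\le(e^\lambda-1)\int f_k\,d\hat p_k^a\le\lambda e^\lambda\int f_k\,d\hat p_k^a$. Arm $a$ is assigned with conditional probability at most $1-\eta$. So, in either case (i) or case (ii), \eqref{eq:test} yields
\begin{equation}\label{eq:onearm}
\av{f_k(Y_k[a])}\le\rho\,\Big\langle\int f_k\,d\hat p_k^a\Big\rangle+\frac I{\eta\lambda}.
\end{equation}

Let $\chi_k(y_0,y_1)=\I(y_{\hat a_k}<y_{1-\hat a_k})$ and $r_k(y_1)=\int\chi_k(y_0,y_1)\,\hat p_k^0(dy_0)$. Then $\int r_k\,d\hat p_k^1=\hat\gamma_k$. Apply \eqref{eq:onearm} to arm 0, in case (ii), with
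\[
f_k(y)=\chi_k(y,Y_k[1])\,\I\big(\rho r_k(Y_k[1])<1\big).
\]
Bounding $\I(E_k)$ by one whenever $\rho r_k(Y_k[1])\ge1$, we obtain
\[
\gamma\le\av{\min\{1,\rho r_k(Y_k[1])\}}+\frac I{\eta\lambda}.
\]
Now apply \eqref{eq:onearm} to arm 1, in case (i), with $f_k=\min\{1,\rho r_k\}$. It bounds the first term on the right by $\rho^2\hat\gamma+I/(\eta\lambda)$. This proves \eqref{eq:second}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem 1]
Take $\hat e_k=1/2$, so that $I\le C_\eta$. Let $\ell=\log(1/\varepsilon)$ be large. Use \eqref{eq:first} with $t=\ell^{-2}$ and $\lambda=\ell-6\log\ell$. This gives
\[
\Gamma_\eta(\varepsilon)\le\frac{C_\eta}{\eta(\ell-6\log\ell)}+\frac{1+1/\eta}{\ell^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem 2]
Take $\hat e_k=\pi(X_k,\hat a_k)$, where any unused values of $\pi$ are also chosen in $[\eta,1-\eta]$. Write $a_k^*=a^*(\theta,X_k)$. The $k$th divergence is zero if $\hat a_k=a_k^*$. Otherwise it is at most $\kl(\eta\|1-\eta)=\Delta\log R$.

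Given $(\theta,X_k)$, the potential outcomes of unit $k$ are independent of $D_k$. Assumption 4 thus gives $\Pp(\hat a_k\ne a_k^*)\le2\Pp(E_k)$, and hence $I\le2\gamma\Delta\log R$. With $\lambda=4R\log R$,
\[
\frac{2I}{\eta\lambda}\le\frac{\Delta}{\eta R}\,\gamma=\Big(1-\frac1R\Big)\gamma .
\]
Now \eqref{eq:second} gives $\gamma/R\le R^{2+8R}\hat\gamma$.
\end{proof}

\section{Lower Bounds for General Priors}
In this section $Y[0]=0$ and the outcomes are noise-free. The parameter $\theta_1$ consists of the hypothesis and the table of treated outcomes.

\begin{proof}[Proof of Lemma 2]
Suppose that $N$ units are treated and that $N_1$ of them have $Z=1$. The learner's likelihoods are
\[
\binom{m-N}{pm-N_1}\Big/\binom m{pm}\quad\text{under }H,\qquad (p')^{N_1}(1-p')^{N-N_1}\quad\text{under }H'.
\]
Under $H$, we have $N/m\to\bar e$ and $N_1/m\to\eta p$ in probability. Put $p_1=\eta p/\bar e$ and $p_0=(1-\eta)p/(1-\bar e)$. By Stirling's formula,
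\[
L_m/m\to h(p)-(1-\bar e)h(p_0)-\bar e\,h(p_1)-\bar e\,\kl(p_1\|p').
\]
The first three terms form the mutual information between a Bernoulli$(p)$ bit and its treatment. Computed from the side of the treatment, this is $h(\bar e)-h(\eta)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem 1]
Fix $\varepsilon\in(0,1)$ and $0<\alpha<C_\eta/(\eta\log(2/\varepsilon))$. Let $n=m+\lfloor\alpha m\rfloor$ and $X_k=k$. Give $H'$ prior probability $\varepsilon/4$, and use the threshold policy of the theorem.

The first $m$ units form a block as in Section~\ref{sec:block}, with $p=1/2$, $p'=\eta$ and $Y[1]=2-Z$. The threshold policy gives them the required propensities. Their true and estimated errors are zero. The remaining units have $Y[1]=-1$ under $H$. Under $H'$, they independently have $Y[1]=-1$ with probability $\varepsilon/2$, and $Y[1]=1$ otherwise. Each is treated with probability $\eta$.

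Suppose that $H$ is true. By Lemma 2, the block contributes $m(C_\eta+o_P(1))$ to the log-likelihood ratio. The number of later treated units is $m(\eta\alpha+o_P(1))$, and each subtracts $\log(2/\varepsilon)$. By the choice of $\alpha$, the posterior probability of $H$ tends to zero in probability, uniformly over all $k>m$.

So, with probability tending to one under $H$, every later unit is wrongly recommended treatment, with estimate $\varepsilon/2+o(1)$. As $m\to\infty$,
\[
\limsup\hat\gamma\le\frac\varepsilon4+\frac\varepsilon2<\varepsilon,\qquad
\liminf\gamma\ge\Big(1-\frac\varepsilon4\Big)\frac\alpha{1+\alpha}.
\]
Let $\alpha$ increase to $C_\eta/(\eta\log(2/\varepsilon))$, and then let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem 2]
Put $Y[1]=1-2Z$. The propensities of Section~\ref{sec:block} then give the better treatment with probability $1-\eta$, so Assumption 4 holds.

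\textit{General covariates.} Let $K=R^R$ and $p'=p/K$. As $p\to0$,
\[
\frac{\Psi(p,p/K)}p\to\Delta\log R-\eta\log\frac KR+\eta-\frac{1-\eta}K=\eta\Big(1-\frac RK\Big)>0,
\]
where we used $\eta(R-1)=\Delta$. Fix a rational $p<1/2$ with $\Psi:=\Psi(p,p')>0$.

Take $X_k=k$ and $b$ consecutive blocks of length $m$, independent under either hypothesis. Give $H'$ prior probability $\delta$. Choose an integer $j_0$ with $j_0\Psi/2\ge1+\log(1/p')$.

Suppose that $H$ is true, and let $m\to\infty$ with $b>j_0$ fixed. With probability tending to one, every completed block contributes at least $m\Psi/2$ to the log-likelihood ratio. An incomplete block contributes at least $m\log p'$, since its likelihood is at least $(p')^m$ under $H'$ and at most one under $H$. Thus the log-likelihood ratio is at least $m$ at all times after block $j_0$.

From then on, the learner recommends treatment with estimate $p'+o(1)$, and it makes exactly $pm$ errors per block. Hence
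\[
\liminf\gamma\ge(1-\delta)(1-j_0/b)\,p,\qquad\limsup\hat\gamma\le p'+\delta+j_0/b .
\]
Letting $\delta\to0$ and $b\to\infty$ shows that $K_\eta\ge p/p'=R^R$.

\textit{I.i.d.\ covariates.} Let the $X_k$ be uniform on $\{1,\dots,M\}$, and attach one bit to each covariate value. The bits are i.i.d.\ Bernoulli$(p)$ under $H$ and i.i.d.\ Bernoulli$(p/K)$ under $H'$, now with $K=e^{R-1}$. Again give $H'$ prior probability $\delta$. For fixed $n$, the probability of a repeated covariate vanishes as $M\to\infty$. It therefore suffices to consider distinct covariates.

Under $H$, the log-likelihood ratio is then a random walk with drift
\[
-\eta p\log K+(1-\eta)(1-p)\log\frac{1-p/K}{1-p}=\eta p\,(1-Re^{1-R})+o(p).
\]
This is positive for small $p<1/2$, so under $H$ the posterior probability of $H$ tends to zero almost surely. The learner always recommends treatment. Hence $\gamma\ge(1-\delta)p$, while $\limsup_n\hat\gamma\le p/K+\delta$. Let $\delta\to0$.
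\end{proof}

\section{Lower Bounds for Linear Regression}
We prove Theorem 3 using the models of Section~\ref{sec:linear}. Write $\ell=\log(1/\varepsilon)\ge1$, and let $\Phi$ be the standard normal distribution function.

\paragraph{Common reductions.} We choose $M$ and $T$ after the sample size and all other parameters.

By taking $M$ large, we make the probability of a repeated label arbitrarily small. We may thus work with distinct labels, so that each unit has its own independent $\xi\sim N(0,1)$. A unit is in group 2 and treated with probability $(1-q)/4$. The mean of $\xi$ among such units is
\[
\mu=\Delta\sqrt{2/\pi}.
\]
Among untreated units of group 2 it is $-\mu$. In group 3, treatment is independent of all coefficients.

Once a unit of group 1 has been treated, $\omega$ is known exactly. The probability that this has not happened before unit $k$ decays geometrically in $k$. After it has happened, the predictions in group 3 do not involve $T$. In groups 1 and 2, the predictive mean is $T\omega$ plus a term not involving $T$, and the variance does not involve $T$.

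For a fixed sample size there are finitely many possible sets of observed outcomes. So, once $\omega$ is known, the expected estimates in groups 1 and 2 tend to zero as $T\to\infty$, uniformly over elicitation rules. It remains to analyse group 3 with $\omega$ known.

\begin{proof}[Proof of Theorem 3(a)]
Use Model I with
\[
\frac q{1-q}=\frac{\Delta^2}{16\pi\eta\ell},\qquad L^2=\frac{1-q}{4q\eta}.
\]
Then $L\mu/2=\sqrt{2\ell}$. Before unit $k$, let $N_j$ be the number of units in group $j$ whose outcome $Y[1]$ has been observed, and let $S_j$ be the sum of their $\xi$ values. The posterior of $\beta$ has variance $v_k=(s^{-2}+N_2+L^2N_3)^{-1}$, and its mean $\bar\beta_k$ satisfies
\begin{equation}\label{eq:bias}
\bar\beta_k-\beta=v_k\,(S_2+LS_3-\beta/s^2).
\end{equation}
The predictive law of $Y[1]$ in group 3 is $N(L\bar\beta_k,1+L^2v_k)$.

Almost surely, $N_2/k$ and $L^2N_3/k$ both tend to $(1-q)/4$, while $S_2/k\to\mu(1-q)/4$ and $S_3/k\to0$. Therefore $v_k\to0$ and $L\bar\beta_k\to L\beta+\sqrt{2\ell}$.

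Let $k\to\infty$ and then $s\to0$. The expected estimate in group 3 tends to $\Phi(-\sqrt{2\ell})\le\varepsilon/2$. Treatment is recommended with probability tending to one. The new outcome $L\beta+\xi$ is negative with probability tending to $1/2$.

Choose $s$ small, then $n$ large, and then $T$ and $M$ large. We get $\hat\gamma<\varepsilon$ and $\gamma>q/3$. The claim follows from $q\ge\frac12\min\{1,q/(1-q)\}$.
\end{proof}

\begin{proof}[Proof of Theorem 3(b)]
Use Model I with
\[
\frac q{1-q}=\frac{\Delta^2}{144\pi\ell},\qquad L^2=\frac{1-q}{4q}.
\]
Then $q\le1/5$ and $L\mu/6=\sqrt{2\ell}$. Formula \eqref{eq:bias} still holds, with elicited outcomes included in $N_j$ and $S_j$.

Given $(\omega,\beta)$ and all data collected so far, the unrevealed $\xi$ values of past untreated units are independent. Their laws depend only on their groups. So, for any rule, the values elicited in group 2, listed in order, form an initial segment of an i.i.d.\ sequence with mean $-\mu$. The same holds in group 3 with mean zero. By Kolmogorov's maximal inequality, the first $k$ centred partial sums of these sequences are uniformly $O_P(\sqrt k)$.

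Uniformly over rules, we thus have $S_3=o_P(k)$, $v_k=o_P(1)$, and
\begin{align*}
S_2&\ge\mu\Big(\frac{1-q}4-\frac1{10}\Big)k-o_P(k)\ge\frac{\mu(1-q)}8k-o_P(k),\\
N_2+L^2N_3&\le\Big(\frac{1-q}2+L^2q\Big)k+o_P(k)=\frac{3(1-q)}4k+o_P(k).
\end{align*}
By \eqref{eq:bias}, $L\bar\beta_k\ge L\beta+\sqrt{2\ell}-o_P(1)$. As in part (a), one choice of $s,n,T,M$ gives $\hat\gamma<\varepsilon$ and $\gamma>q/3$ for every rule. Finally, $q/3\ge\frac4{15}\Delta^2/(144\pi\ell)>c\Delta^2/\ell$.
\end{proof}

\begin{proof}[Proof of Theorem 3(c)]
Use Model II with $n$ training units and one final unit. Set
\[
\frac q{1-q}=\frac{\Delta^2}{50\pi\eta},\quad m=\lceil n^{2/3}\rceil,\quad d=\lceil q\eta n\rceil+m,\quad \bar n=\frac{(1-q)n}{4m},\quad\kappa^2=\frac{d^2}{m\bar n}.
\]
Below, $o(1)$ denotes convergence to zero in probability as $n\to\infty$.

\textit{The data from group 2.} For $j\le m$, let $n_j$ count the treated units of group 2 with $U=j$, and let $s_j$ be the sum of their $\xi$ values. Put $n_j=s_j=0$ for $m<j\le d$. Write a candidate coefficient vector as $\beta+u$, where $\beta$ is the true one. The prior and these observations give $u$ a density proportional to $\exp(v^\top u-\frac12u^\top\Lambda u)$, where
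\[
\Lambda=dI_d+\kappa^2\operatorname{diag}(n_j),\qquad v=-d\beta+\kappa\,(s_j)_{j\le d}.
\]
Since $\bar n$ has order $n^{1/3}$, Chernoff's bound gives $n_j=(1+o(1))\bar n$ uniformly in $j\le m$. Each $s_j$ with $j\le m$ has mean $\mu\bar n$ and variance $O(\bar n)$, so $\sum_js_j^2=(1+o(1))m\mu^2\bar n^2$. Also $\|\beta\|=1+o(1)$. Hence
\begin{equation}\label{eq:v}
\|v\|^2=(1+o(1))\,\mu^2d^2\bar n .
\end{equation}

\textit{The data from group 3.} The number of treated units in group 3 is $N=q\eta n+O_P(\sqrt n)$. Their outcomes restrict $u$ to the null space of an $N\times d$ standard Gaussian matrix. This space has dimension $r=d-N=(1+o(1))m$. Given $N$, it is uniformly distributed and independent of $(\beta,\Lambda,v)$. We may therefore represent it as the column space of a $d\times r$ standard Gaussian matrix $B$ that is independent of $(\beta,\Lambda,v)$ given $N$.

With $\Omega=B^\top\Lambda B$, the posterior mean and covariance of $u$ are
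\[
\bar u=B\Omega^{-1}B^\top v,\qquad\Sigma=B\Omega^{-1}B^\top .
\]
We use the following bound \citep[Theorem II.13]{ds}. For $i\ge j$, all singular values of an $i\times j$ standard Gaussian matrix lie in $[\sqrt i-\sqrt j-z,\sqrt i+\sqrt j+z]$ with probability at least $1-2e^{-z^2/2}$.

It follows that all singular values of $B$ are $(1+o(1))\sqrt d$, and that the first $m$ rows of $B$ form a matrix of norm at most $(2+o(1))\sqrt m$. Since $\kappa^2n_j=(1+o(1))d^2/m$ for $j\le m$,
\[
(1-o(1))\,d^2I_r\preceq\Omega\preceq(5+o(1))\,d^2I_r .
\]

\textit{Small variance and large bias.} The lower bound on $\Omega$ gives
\[
\operatorname{tr}\Sigma\le(1+o(1))\,m/d=o(1).
\]
By independence, $\|B^\top v\|^2=(1+o(1))m\|v\|^2$. The upper bound on $\Omega$ and \eqref{eq:v} then give
\[
\|\bar u\|^2\ge(1-o(1))\frac{d\cdot m\cdot\mu^2d^2\bar n}{25d^4}=(1-o(1))\frac{\mu^2(1-q)}{100\,q\eta}=1-o(1).
\]
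Similarly $\|B^\top\beta\|^2=(1+o(1))m$, so
\[
|\beta^\top\bar u|\le\|B^\top\beta\|\,\|\Omega^{-1}B^\top v\|\le(1+o(1))\sqrt{m/d}\,\|\bar u\|=o(1)\|\bar u\| .
\]
Thus $\bar u$ is asymptotically orthogonal to $\beta$ and asymptotically at least as long. The angle between $\beta$ and the posterior mean $\beta+\bar u$ is at least $\pi/4-o(1)$, and $\|\beta+\bar u\|\ge1$ with probability tending to one.

\textit{The final unit.} Suppose that it is in group 3. Its vector $V$ is an independent standard Gaussian vector. So $V^\top\beta$ and $V^\top(\beta+\bar u)$ have opposite signs with conditional probability equal to that angle divided by $\pi$, which is at least $1/4-o(1)$.

Its predictive variance $V^\top\Sigma V$ tends to zero in probability. Its predictive mean is conditionally a centred Gaussian variable with variance $\|\beta+\bar u\|^2$. Its estimated error therefore tends to zero in probability, and also in mean.

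For large $n$, and then large $T$ and $M$, we obtain $\E\hat\gamma_{n+1}<\varepsilon$ and
\[
\Pp(E_{n+1})>\frac q5\ge\frac1{10}\min\Big\{1,\frac{\Delta^2}{50\pi\eta}\Big\}\ge c\min\Big\{1,\frac{\Delta^2}\eta\Big\}.\qedhere
\]
\end{proof}

\paragraph{Positive noise in (a) and (c).} Fix the instance, and add independent $N(0,\sigma^2)$ noise to the outcomes and to the learner's likelihood. The assignments do not change. As $\sigma\to0$, the predictive means and variances converge almost surely to their noise-free values.

The proofs above count errors only where the noise-free predictive mean and effect are non-zero. There the error indicator converges. The estimate converges wherever that predictive mean is non-zero, and the remaining events were already charged the trivial bound of one. By Fatou's lemma, the strict inequalities persist for all sufficiently small $\sigma>0$. This completes the proof of Theorem 3.

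\end{document}
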